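# Arrest of the learning cascade in narrow binary Restricted Boltzmann Machines trained from small weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachtis, Biroli, Decelle and Seoane found that a Restricted Boltzmann Machine (RBM) learns clustered data through a cascade of phase transitions. We ask how narrow a binary hidden layer can be if the cascade is to go beyond its first step. Consider a bias-free Binary-Binary RBM with $N$ visible and $M$ hidden nodes, where $1\ll M\ll N/\log N$. It starts from Gaussian weights of size $N^{-\gamma}$, with $\gamma$ a large constant, and its learning rate is $o(1/(N\log N))$. We assume that one feature dominates the data, as it does in their two-pattern Hopfield model. We prove that every hidden node learns this feature and saturates. The machine then stays close to a mixture of two product measures for a time $\exp[(\Gamma-o(1))N/M]$, where $\Gamma N$ is the Kullback–Leibler divergence between the two components. This holds for exact sampling and for contrastive divergence, with any batch size. For gradient flow on a teacher with two hidden nodes, started in the plane of the teacher's patterns, we prove a matching upper bound on the time at which the second singular value emerges. In that example, neither the constant $\Gamma$ nor the width scale $N/\log N$ can be improved.

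## 1 Introduction

Bachtis et al. [1] describe RBM training as a sequence of symmetry breakings. The model first splits into two lumps, and each lump later splits again. They derive this picture for Gaussian hidden nodes and two correlated Hopfield patterns. Two hidden nodes suffice, and both transitions occur within a time of order $\log N$.

Their experiments use binary hidden nodes. For these they analyze one pattern, with tied weights and $M$ proportional to $N$, and they state that the rest of the analysis carries over. They attribute the need for a wide layer to the existence of a retrieval phase. However, two binary hidden nodes can already represent four lumps. It is therefore natural to ask whether the cascade extends to narrow binary layers.

We show that, for bias-free machines trained from small weights on data with a dominant feature, it does not. When $1\ll M\ll N/\log N$, the first splitting uses up the whole hidden layer, and the second is delayed for a superpolynomial time. On the two-pattern data of [1], with $M=\sqrt N$, the delay is $e^{\Omega(\sqrt N)}$. Minibatch noise does not help, because saturated nodes all receive the same noise.

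We also give an example in which the exponent is attained. It uses gradient flow, a two-node teacher, and initial weights in the plane of the patterns. In this example the second singular value emerges in polynomial time at width $cN/\log N$.

## 2 Related work

The spectral description of RBM training goes back to Decelle, Fissore and Furtlehner [2], and was developed into the cascade picture in [1]. Xu, Krzakala and Zdeborová [3] give rigorous training asymptotics for finitely many hidden nodes on spiked covariance data, and they also observe sequential learning. Their hidden fields are of order one, so the saturation studied here does not arise. Khoo and Pan [4] prove positive results for variational training with $M\ge N$. Known hardness results for learning RBMs rest on parity-like targets [5], whereas our examples have only four lumps.

Several ingredients of the mechanism are known in supervised learning. These include plateaus on which hidden units coincide [6], alignment of units from a small initialization [7], and starvation of weak features by strong ones [8]. The closest result is that of Boursier and Flammarion [9], who show that alignment can drive a wide ReLU network to a spurious stationary point. For Gaussian mixtures, gradient EM can be trapped for an exponential time from specially chosen starting points [10]. In RBMs, duplicated filters have been reported empirically [11]. Our Lemma 1 uses the standard non-expansiveness of a convex gradient step [12].

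We know of no earlier superpolynomial lower bound on the time between two steps of the RBM cascade.

## 3 Definition of the model

As in the theoretical part of [1], all nodes take values $\pm1$ and there are no biases. The weight matrix $W$ has columns $w_1,\dots,w_M\in\mathbb R^N$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The model is
$$p_W(v,h)=Z^{-1}\exp\sum_a h_af_a(v),\qquad f_a(v)=w_a\cdot v .$$
The log-likelihood is $L=\mathbb E\log p_W(v)$, where $\mathbb E$ is the average over the data law $P$. We work in the regime
$$M\to\infty,\qquad X:=N/M\gg\log N. \tag{1}$$

The initial weights are independent centered Gaussians with standard deviation $N^{-\gamma}$. One update is
$$w_a\leftarrow w_a+\frac{\epsilon}{N}\Big(\langle v\tanh f_a\rangle_+-\langle v\tanh f_a\rangle_-\Big),\qquad \epsilon\log N\to0. \tag{2}$$
The brackets average over a fresh batch of independent pairs of samples. The positive sample has law $P$. The negative sample is either exact for the current machine, or the result of any number $j\ge1$ of Gibbs sweeps started at the positive sample (CD-$j$). The batch may have any size, including infinity.

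Each update advances the time $t$ by $\epsilon$, which gives the same linear growth rates as in [1]. We also allow the gradient flow $dW/dt=\nabla L/N$.

We write $(g,g')=g\cdot g'/N$ and $|g|=(g,g)^{1/2}$, so that $|v|=1$. Scalar functions act on vectors coordinatewise. The product measure with mean $\tanh b$ is denoted $\pi_b$, and $H(m)$ is the entropy of a spin with mean $m$. "With high probability" (whp) refers to $N\to\infty$.

## 4 Theory of learning dynamics for a narrow binary hidden layer

### 4.1 Data with a dominant feature

Suppose that each data point carries a label $\tau=\pm1$, which the machine does not see. Fix $c_0>0$ and a vector $m$ with $\|m\|_\infty\le1-c_0$ and $|m|^2\ge c_0$. Put $z=\tau v-m$, and let $b^*(u)$ solve
$$db/du=m-\tanh b,\qquad b^*(0)=0. \tag{3}$$
The data have a *dominant feature* if the following conditions hold for large $N$.

- **(D1)** $\|\mathbb Ez\|_\infty\to0$.
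- **(D2)** For each $\delta>0$ there is $c>0$ such that $P\big((g,z)<-\delta\big)\le e^{-cN}$, for $g=m$ and for each $g=b^*(u)$.
- **(D3)** $\mathbb E(g,z)^2\le(1-c_0)|m|^2|g|^2$ for all $g$.

Thus the data form two groups around $\pm m$, and each group may contain many subclusters. Define
$$\Gamma=2(m,\operatorname{artanh}m).$$
Then $\Gamma N$ is the Kullback–Leibler divergence between the product measures with means $m$ and $-m$.

**The two-pattern model of [1].** The patterns are $\eta^1\pm\eta^2$. The vectors $\eta^j$ have entries $\pm1$ on complementary blocks of sizes $n_j=\nu_jN$, where $\nu_{1,2}=(1\pm\kappa)/2$, and vanish elsewhere. Put $s_j=\eta^j\cdot v/n_j$.

The Hopfield measure is a product of two Curie–Weiss measures. For $\beta(1-\kappa)>1$, the variables $|s_1|$ and $|s_2|$ concentrate with exponential tails [13] at the positive solutions of
$$r=\tanh(\beta(1+\kappa)r),\qquad p=\tanh(\beta(1-\kappa)p).$$
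Take $\tau=\operatorname{sign}s_1$ and $m=r\eta^1$. Then (D1) and (D2) hold. By exchangeability within blocks, the top eigenvalue of the form in (D3) is $\nu_2p^2+o(1)<\nu_1r^2$. So (D3) holds too, and
$$\Gamma=\beta(1+\kappa)^2r^2 .$$

A training set of $n$ samples from this model, with $\log N\ll n\le N^{O(1)}$, also qualifies whp. Use Hoeffding's inequality for (D1) and a union bound for (D2). For (D3), the empirical second moment has Hilbert–Schmidt error $O(n^{-1/2})$.

### 4.2 Learning one feature and no more

**Theorem 1.** *Assume (1) and let the data have a dominant feature. Use any training scheme of Section 3, with a fixed $\gamma\ge\gamma_0(c_0)$. For every small $\zeta>0$ there are constants $U,C,c>0$ such that whp the following holds, with $T=e^{(\Gamma-\zeta)X}$.*

*(a) For all $t\le T$, we have $\sigma_2\le C\log N/\sqrt X$.*

*(b) For all $t\in[UX,T]$, we have $\sigma_1\ge c\sqrt X$ and $L\le-\sum_iH(m_i)+o(N)$. Moreover, the visible marginal is within $e^{-cX}$ in total variation of $\frac12(\pi_b+\pi_{-b})$, for some $b$ with $\|b-\operatorname{artanh}m\|_\infty\le\zeta$.*

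On the two-pattern model, the machine therefore has two lumps instead of four throughout $[UX,T]$. Its divergence from the data stays above $n_2(\log2-H(p))-o(N)$.

The proof is in Appendices A–C. Its mechanism is as follows. Within a time $O(\log N)$, every column aligns with $\pm m$ and saturates. Saturated columns grow only linearly, so the negative term needs a time of order $X$ to stop them. Since $X\gg\log N$, even the slowest node catches up.

The nodes then share the first feature equally, and each feels a field of about $\Gamma X/2$ on the data. The negative term can never pull two columns apart. The positive term can do so only at a rate of about $e^{-\Gamma X}$.

### 4.3 The second mode after an exponential wait

Let $\tau,\tau'$ be independent uniform signs. Given these signs, let the spins be independent with mean
$$\tau r\eta^1+\tau'p\,\eta^2,\qquad 0<r,p<1,\quad \nu_1r^2>\nu_2p^2. \tag{4}$$
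This law has the same four lump centers as the two-pattern model. It is exactly a Binary-Binary RBM with two hidden nodes. It has a dominant feature, with $\Gamma=2\nu_1r\operatorname{artanh}r$.

**Theorem 2.** *Assume (1) and $\gamma\ge\gamma_0$. Run the gradient flow on the data (4), with the Gaussian initial columns projected onto the span of $\eta^1,\eta^2$. There is $\delta'>0$, depending only on $r,p,\nu_1$, with the following property. For any level $s$ with $\log N/\sqrt X\ll s\le\delta'\sqrt X$, the first time $t_{II}$ at which $\sigma_2=s$ satisfies, whp,*
$$\log t_{II}=(\Gamma+o(1))\,N/M .$$

The proof is in Appendix D. The level $s=1$, which locates the transition in [1], is allowed when $M\ll N/\log^2N$.

**Corollary.** *For the data, flow and initialization of Theorem 2, there is $c>0$ such that, at width $M=\lfloor cN/\log N\rfloor$ and for large $N$, $\sigma_2$ reaches $\delta'\sqrt X$ in polynomial time with probability at least $0.99$.*

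*Proof.* At this width, $e^{2\Gamma X}$ is polynomial in $N$. Suppose that for each $c=1/j$ this deadline is missed with probability above $0.01$ for infinitely many $N$. A diagonal sequence then satisfies (1) and contradicts Theorem 2. ∎

**Extensions and limitations.** For exact gradients and data invariant under $v\to-v$, trainable biases started at zero stay at zero, so the theorems still apply. We do not treat other biases, persistent chains, or larger initial weights. The upper bound is proved only in the setting of Theorem 2. It concerns the second singular value and does not determine the order of the transition. Our results do not contradict the analysis of [1] at $M$ proportional to $N$.

## 5 Conclusions

A narrow binary hidden layer can represent four lumps, and it does reach a retrieval phase. The obstacle to the cascade is dynamical: from small weights, a dominant feature leaves no unsaturated node for the next one. The resulting delay is at least exponential in the divergence between the first two lumps, divided by the number of hidden nodes. Under our assumptions, a polynomial-time cascade is therefore impossible for $1\ll M\ll N/\log N$.

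## A. Nearly identical hidden nodes

Throughout, $c$ and $C$ are positive constants, and $\ell=\log\cosh$. By (1), $N^Ce^{-cX}\to0$ and $e^{CX-cN}\to0$. Each estimate is applied to the process stopped when an earlier one first fails. For the flow, sums become integrals and martingale terms vanish.

Put $\omega_a=Nw_a$, so that $f_a=(\omega_a,v)$ and (2) has step size $\epsilon$. Changing the sign of a column commutes with training and preserves the visible marginal and the singular values. We fix the signs in Appendix B. Define
$$b=\sum_aw_a,\qquad D=\max_{a,a'}|\omega_a-\omega_{a'}|.$$
The average of the $\omega_a$ is $Xb$. Comparing $W$ with the rank-one matrix $b\mathbf 1^\top/M$ gives
$$|f_a(v)-X(b,v)|\le D,\qquad \sigma_1\ge|b|\sqrt X,\qquad \sigma_2\le D/\sqrt X. \tag{5}$$

**Lemma 1.** *One update increases $D$ by at most $\epsilon\langle R\rangle_+$, where $R=\max_{a,a'}|\tanh f_a-\tanh f_{a'}|$. Also $R\le2\exp(-2\min_a\tau f_a)$.*

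*Proof.* Let $v\otimes v$ be the map $g\mapsto(v,g)v$. For a fixed negative batch, the map $\omega\mapsto\omega-\epsilon\langle v\tanh(\omega,v)\rangle_-$ has Jacobian
$$I-\epsilon\langle\operatorname{sech}^2(\omega,v)\,v\otimes v\rangle_- .$$
This is symmetric with spectrum in $[0,1]$, so the map is 1-Lipschitz. The same map acts on every column. The positive terms of two columns differ by at most $\epsilon\langle R\rangle_+$. The last claim follows from $1-\tanh x\le2e^{-2x}$. ∎

**Lemma 2.** *Suppose $\|b\|_\infty\le C$, $|b|\ge c$ and $D=o(X)$. Put $\psi(\rho)=\sum_i\ell(\rho b_i)$. If $h$ has $j\le M/2$ negative entries, then*
$$\frac{p_W(h)}{p_W(\mathbf 1)}\le\exp\big[\psi(1-2j/M)-\psi(1)+2jD\big]\le e^{-cjX}.$$
*In particular, $p_W(h\ne\pm\mathbf 1)\le e^{-cX}$.*

*Proof.* We have $p_W(h)\propto\exp\sum_i\ell((Wh)_i)$. The vector $Wh$ is within $2jD$ of $(1-2j/M)b$ in $\|\cdot\|_1$, and $\ell$ is 1-Lipschitz. This gives the first bound.

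By convexity, $\psi(1-2j/M)\le(1-2j/M)\psi(1)$, and $\psi(1)\ge cN$. This gives the second bound. Finally, sum over at most $M^j$ configurations for each $j$, and use the symmetry $h\to-h$. ∎

## B. Alignment of the hidden layer

Put $F(\omega)=\mathbb E[v\tanh(\omega,v)]$ and $\mu(\omega)=\min(1,|\omega|)$. Divide time into windows of length $\Delta$, a multiple of $\epsilon$, with
$$1/\log N\le\Delta\to0,\qquad \epsilon\log N/\Delta\to0 .$$
Whp, $|\omega_a(0)|\le2N^{1-\gamma}$ for all $a$.

**Lemma 3.** *Whp, for all $a$ and all window times $t\le X$,*
$$\big|\omega_a(t+\Delta)-\omega_a(t)-\Delta F(\omega_a(t))\big|\le\Delta\,\big(Ct/X+o(1)\big)\,\mu(\omega_a(t)).$$

*Proof.* One update changes each coordinate of $\omega_a$ by at most $2\epsilon\mu(\omega_a)$. Hence $|\omega_a(t)|\le2t+1$, and $\omega_a$ moves by $O(\Delta\mu)$ within a window. The mean positive term $F$ is 1-Lipschitz.

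Condition on the hidden state from which a negative sample is drawn. Its spins are then independent, and their mean has norm at most $(2t+1)/X$. Bessel's inequality gives $\sum_i\operatorname{Cov}(v_i,\tanh f_a)^2\le\mu^2$. So the mean negative term has norm at most $\big((2t+1)/X+N^{-1/2}\big)\mu$.

By Azuma's inequality, the noise in one coordinate over one window is $O(\mu\sqrt{\epsilon\Delta\log N})=o(\Delta\mu)$, except with probability $N^{-5}$. A union bound completes the proof. ∎

Let $\lambda=|m|^2$, $e=m/|m|$ and $\theta=c_0^2/4$. Write $\omega=\omega^\parallel e+\omega^\perp$, and define the convex cone
$$\mathcal C=\{\omega:\ |\omega^\perp|\le\theta\omega^\parallel\}.$$

**Lemma 4.** *For $\omega\in\mathcal C$ and large $N$, the ball of radius $c\mu(\omega)$ around $F(\omega)$ lies in $\mathcal C$.*

*Proof.* The bounded variable $(e,z)$ has mean $o(1)$ by (D1) and a vanishing lower tail by (D2). Hence $\mathbb E|(e,z)|=o(1)$. Also $|(\omega^\perp,z)|=|(\omega^\perp,v)|\le\theta\omega^\parallel$. It follows that
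$$F(\omega)=\mathbb E\Big[(m+z)\tanh\big(\sqrt\lambda\,\omega^\parallel+(\omega^\perp,z)\big)\Big]+o(\mu).$$
Indeed, when $|(e,z)|\le\sqrt\lambda/4$, dropping $\omega^\parallel(e,z)$ from the argument costs at most $C\mu|(e,z)|$. The complementary event has probability $o(1)$.

The argument of the tanh is at least $\alpha=(\sqrt\lambda-\theta)\omega^\parallel$. Therefore
$$F^\parallel\ge\sqrt\lambda\tanh\alpha-o(\mu).$$
For $F^\perp$, use (D1) to subtract the constant $\tanh(\sqrt\lambda\,\omega^\parallel)$ from the tanh. Cauchy–Schwarz, (D3) and $\operatorname{sech}^2\alpha\le\tanh\alpha/\alpha$ then give
$$|F^\perp|\le(1-c_0)\lambda|\omega^\perp|\operatorname{sech}^2\alpha+o(\mu)\le(1-c_0/2)\,\theta\sqrt\lambda\tanh\alpha+o(\mu).$$
Since $\tanh\alpha\ge c\mu$, the claim follows. ∎

Fix a small $u_0>0$. By Lemmas 3 and 4, a column that lies in $\mathcal C$ at a window time stays there at all window times up to $u_0X$. It satisfies
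$$\omega^\parallel(t+\Delta)\ge\omega^\parallel(t)+c\Delta\min(1,\omega^\parallel(t)). \tag{6}$$

**Lemma 5.** *Put $c_*=c_0^2\theta^2/2$, $K=3/c_*$ and $\gamma_0=5K+6$. Let $t_0$ be $K\log N$, rounded to a window time. Whp, every $\omega_a(t_0)$ lies in $\pm\mathcal C$ and has norm at least $N^{-\gamma-2}$.*

*Proof.* Up to time $t_0$, all columns have norm at most $\vartheta=CN^{1+2K-\gamma}$.

Generate the last half-sweep of each negative sample with independent uniform variables. Use the same variables to generate a uniform point $\tilde v$ of the cube. The two samples differ with probability at most $N\vartheta$. Let $\Phi$ be the product, up to time $t_0$, of the maps
$$I+\epsilon\big(\langle v\otimes v\rangle_+-\langle\tilde v\otimes\tilde v\rangle\big).$$
Then $\Phi$ is independent of $W(0)$. Since $|\tanh f-f|\le|f|^3$, the expected maximal error of this linearization is at most $Ce^{t_0}t_0N\vartheta^2$. So whp
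$$\max_a|\omega_a(t_0)-\Phi\omega_a(0)|=o(N^{-\gamma-1}). \tag{7}$$

Put $\mathsf A=\mathbb E\,v\otimes v$. Up to $o(1)$, it equals $\lambda\,e\otimes e$ plus an operator on $e^\perp$ with spectrum in $[0,(1-c_0)\lambda]$. The proof of Lemma 3 applies to the linear recursion started at $e$, with drift $\mathsf A$ and relative error $o(1)$. This trajectory stays in $\mathcal C$, so $\|\Phi\|\ge e^{(\lambda-o(1))t_0}$ whp.

Given $\Phi$, the component of $\omega_a(0)$ along its top right singular vector is Gaussian with variance $N^{1-2\gamma}$. It exceeds $N^{-\gamma-1}$ in absolute value, except with probability $N^{-3/2}$. By (7), whp,
$$|\omega_a(t_0)|\ge\tfrac12N^{-\gamma-1}e^{(\lambda-o(1))t_0}\quad\text{for all }a.$$

Outside $\pm\mathcal C$, we have $(\omega,\mathsf A\omega)\le(\lambda-c_*+o(1))|\omega|^2$. By Lemma 3, a column that avoids $\pm\mathcal C$ at every window time would satisfy
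$$|\omega_a(t_0)|\le2N^{1-\gamma}N^{-3}e^{(\lambda+o(1))t_0}.$$
This contradicts the lower bound. ∎

Choose the signs so that all columns lie in $\mathcal C$. By (6), there is $t_1=O(\log N)$ such that $\omega_a^\parallel\ge c(t-t_1)$ on $[t_1,u_0X]$.

If $(e,z)\ge-\sqrt\lambda/4$, then $\tau f_a\ge\sqrt\lambda\,\omega_a^\parallel/2-1$ for all $a$. By (D2), both $\mathbb ER$ and $|F(\omega_a)-\mathbb E\tau v|$ are therefore at most $Ce^{-c(t-t_1)}+2e^{-cN}$. This bound has integral $O(1)$ over $[t_1,u_0X]$.

Lemma 1 and Markov's inequality now control $D$, and summing Lemma 3 over windows controls $b$. Whp,
$$D\le C\log N\ \text{ on }[0,u_0X],\qquad |b(u_0X)-b^*(u_0)|\le Cu_0^2,\qquad \|b(u_0X)\|_\infty\le3u_0. \tag{8}$$
The constant in the middle bound does not depend on $u_0$.

## C. The plateau: proof of Theorem 1

Put $u=t/X$. For $u\ge u_0$, let $\tilde b(u)$ solve the equation in (3), starting from $b(u_0X)$. That equation contracts each coordinate, uniformly on bounded sets. Hence $|\tilde b-b^*|\le Cu_0^2$, and both solutions are within $Ce^{-cu}$ of $\operatorname{artanh}m$ in sup norm. Moreover,
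$$(b^*(u),m)\ge(1-e^{-u})\lambda\ge c_0u_0/2.$$

Take $u_0$ so small that $Cu_0^2\le c_0u_0/4$, and put $\delta=\min(c_0u_0,\zeta)/20$. Stop the process when $D$ has grown by more than $1$ since time $u_0X$, or when $\|b-\tilde b\|_\infty>\delta$. We show that whp neither happens before $T$.

**The columns stay together.** By (5) and (D2), outside an event of $P$-probability $e^{-cN}$,
$$\min_a\tau f_a\ge X\big[(b^*,m)-\delta-|b-b^*|\big]-D\ge\begin{cases}cX,&u\ge u_0,\\ (\Gamma/2-\zeta/4)X,&u\ge U,\end{cases} \tag{9}$$
for a large constant $U$. By Lemma 1, the growth of $D$ before $T$ is bounded by a nonnegative sum with expectation at most
$$UXe^{-cX}+3Te^{-(\Gamma-\zeta/2)X}=o(1).$$

**The negative samples come from the two lumps.** We claim that a negative sample is drawn from $h=\pm\mathbf 1$, except with probability $e^{-cX}$. For exact sampling this is Lemma 2.

For CD, the first hidden state equals $\tau\mathbf 1$ except with probability $e^{-cX}$, by (9). This state has stationary mass at least $1/3$. A chain started there has density at most $3$ with respect to the stationary law at all later times. So Lemma 2 proves the claim again.

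Under $\pi_{\pm b}$, Hoeffding's inequality gives $\pm(b,v)\ge(b,\tanh b)/2\ge c$, except with probability $e^{-cN}$. By (5), the mean negative term of every column is therefore $\tanh b+O(e^{-cX})$ in sup norm.

**The common weight follows (3).** By the last paragraph, (9) and (D1), one update changes $b$ by $(\epsilon/X)(m-\tanh b+o(1))$ in conditional mean. Each coordinate moves by at most $2\epsilon/X$.

Use windows of length $\Delta'\sim(\log N)^{-1/4}$ in the variable $u$. By Azuma's inequality, the noise in one coordinate over one window exceeds $\Delta'^2$ with probability at most
$$2\exp(-c\Delta'^3X/\epsilon)\le2\exp\big(-cX(\log N)^{1/4}\big).$$
This permits a union bound over all coordinates and all windows before $T$. Thus both $b$ and $\tilde b$ satisfy
$$b(u+\Delta')=b(u)+\Delta'\big(m-\tanh b(u)+o(1)\big).$$
Without the error term, this map contracts by a factor $1-c\Delta'$ on the relevant bounded set. Hence $\|b-\tilde b\|_\infty=o(1)$ uniformly, and whp the process is not stopped before $T$.

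**Conclusion.** We have shown that $D=O(\log N)$ up to time $T$. The singular value bounds follow from (5), and the total variation bound follows from Lemma 2.

For the likelihood, note that
$$\sum_a\log2\cosh f_a\le|b\cdot v|+M(D+\log2),\qquad \log Z\ge\sum_i\log2\cosh b_i .$$
By (9) and (D1), $\mathbb E|b\cdot v|=b\cdot m+o(N)$. Since $MD=o(N)$,
$$L\le\sum_i(b_im_i-\log2\cosh b_i)+o(N)\le-\sum_iH(m_i)+o(N).\qquad∎$$

## D. Leaving the plateau: proof of Theorem 2

For the flow on the data (4), we have $\Phi=e^{t_0(\mathsf A-I/N)}$, whose top singular vector is $e$. Projecting the initial columns does not change their components along $e$. So Appendices B and C apply, and Theorem 1(a) gives the lower bound. It remains to show that $\sigma_2$ reaches $\delta'\sqrt X$ by time $N^Ce^{\Gamma X}$.

Flip visible spins so that $\eta^j\ge0$. By symmetry within the blocks, the columns keep the form $w_a=x_a\eta^1/n_1+y_a\eta^2/n_2$. Then $f_a=x_as_1+y_as_2$, and
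$$\dot x=\nu_1\nabla_xL,\qquad \dot y=\nu_2\nabla_yL,\qquad Z=2^N\sum_he^{\,n_1\ell(x\cdot h/n_1)+n_2\ell(y\cdot h/n_2)}.$$
Write $\langle\cdot\rangle$ for the model average, and put $T_1=\tanh(x\cdot h/n_1)$ and $T_2=\tanh(y\cdot h/n_2)$. We have $\partial_{y_a}L=\phi_a-\langle h_aT_2\rangle$, where
$$\phi_a=\mathbb E[s_2\tanh f_a]=\mathbb E\,\frac{|s_2|\sinh(2y_a|s_2|)}{\cosh2x_as_1+\cosh2y_as_2}. \tag{10}$$
This is odd and increasing in $y_a$.

Let $L^*$ be the largest log-likelihood among laws that make the second block uniform and independent of the first. By Fano's inequality,
$$L^*=-n_1H(r)-(n_2+1)\log2+O(e^{-cN}).$$
Put $G=L-L^*$. We have $L(x,0)\le L^*$ and $Z(x,y)\ge Z(x,0)$. The data term is convex in $y$, so
$$G\le y\cdot\phi. \tag{11}$$
Finally, put $\bar B=\operatorname{artanh}r$ and
$$\Lambda(x)=\mathbb Ee^{-2x\tau s_1}=\left[\frac{\cosh(\bar B-2x/n_1)}{\cosh\bar B}\right]^{n_1}\ge e^{-2rx}.$$

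### D.1 A small gain in likelihood

**Lemma 6.** *Whp, at time $t_*=X^3$ we have $G\ge N^{-C}e^{-\Gamma X}$ and $\|y\|_1=o(N)$.*

*Proof.* We first show that $y$ has not collapsed. By (7), whp the signs of all the $x_a$ and $y_a$ at time $t_0$ are their initial signs. After the sign choice $x_a>0$, the vector $y(t_0)$ therefore has entries of both signs whp. Its norm is at least $N^{-C}$.

The $x_a$ stay positive on $[t_0,UX]$. If $y\ge0$ and $y_a=0$, then $\phi_a=0$. Also $\langle s_2h_a\rangle\ge0$, by Griffiths' inequality: spin correlations are nonnegative when all couplings are. Hence $\dot y_a\le0$ there, so the nonnegative orthant is invariant backward in time. The same holds for its negative. Thus $y(UX)$ still has entries of both signs.

Moreover,
$$\tfrac12\tfrac{d}{dt}\|y\|_2^2\ge-\nu_2\langle(y\cdot h)^2\rangle/n_2\ge-\|y\|_2^2/X.$$
Therefore $\max_ay_a-\min_ay_a\ge N^{-C}$ at time $UX$.

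Next take $\zeta$ small in Theorem 1, and consider $t\in[UX,t_*]$. For bounded $j$, the exponent in Lemma 2 is $-jX(\Gamma+O(\zeta))$. For large $j$, use the second bound of that lemma. Configurations with at least one minority sign then have total relative weight at most $e^{-0.9\Gamma X}$. Those with at least two have total relative weight at most $e^{-1.8\Gamma X}$.

Together with (9) and the identity $\mathbb E\tau v=m$, this gives
$$\dot\omega_a=m-\tanh b+O(e^{-0.9\Gamma X})$$
in sup norm. So the differences $y_a-y_{a'}$ change by less than any power of $1/N$. At time $t_*$ we obtain
$$\|b-\operatorname{artanh}m\|_\infty\le Ce^{-0.9\Gamma X},\quad 2rx_a=\Gamma X+O(\log N),\quad N^{-C}\le\|y\|_\infty\le C\log N .$$

We now expand $L$ at this time. The data term satisfies
$$\sum_a\mathbb E\log2\cosh f_a\ge b\cdot m+\sum_a\big(\mathbb Ee^{-2\tau f_a}-\mathbb Ee^{-4\tau f_a}\big),$$
and $\mathbb Ee^{-4\tau f_a}=e^{-(2\Gamma+o(1))X}$. The partition function satisfies
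$$\log Z\le\log2+\sum_i\log2\cosh b_i+\sum_a\prod_i\frac{\cosh(b_i-2w_{ia})}{\cosh b_i}+e^{-1.8\Gamma X}.$$
Replace $b$ by $\operatorname{artanh}m$. The error in $b\cdot m-\sum_i\log2\cosh b_i$ is quadratic, and each product changes by a relative amount $O(Ne^{-0.9\Gamma X})$. Hence
$$G\ge\sum_a\Lambda(x_a)\Big[\mathbb E\cosh(2y_as_2)-\cosh^{n_2}(2y_a/n_2)\Big]-e^{-1.7\Gamma X}.$$
With $\alpha=2y_a/n_2$, the expectation equals $\frac12\sum_\pm(\cosh\alpha\pm p\sinh\alpha)^{n_2}$. So the bracket is at least $\binom{n_2}{2}p^2\alpha^2\ge p^2y_a^2$, and the lemma follows. ∎

### D.2 No further plateau at small $y$

**Lemma 7.** *There is $\delta>0$ such that, for large $N$, every $(x,y)$ with $\|y\|_1\le\delta N$ and $G\ge e^{-1.1\Gamma X}$ satisfies $\|\nabla_{x,y}L\|_2\ge G/N^3$.*

*Proof.* Suppose not. Since $G\le N$, all partial derivatives are at most $N^{-2}$ in absolute value. Choose signs so that $x\ge0$, and put $B=\|x\|_1/n_1$. Constants below do not depend on $\delta$, except in terms of the form $e^{-cN}$.

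*Step 1: rough location.* Keeping only $h=\mathbf 1$ in $Z$ gives
$$L\le n_1\big(B\,\mathbb E|s_1|-\ell(B)\big)+\delta N+(M-N)\log2 .$$
The strictly concave function $rB-\ell(B)$ has its maximum, $\log2-H(r)$, at $\bar B$. Since $L\ge L^*$,
$$|B-\bar B|\le C\sqrt\delta. \tag{12}$$
We have $|T_2|\le C\delta$, and so $|\phi_a|\le C\delta$. If $p|y_a|/2\ge x_a+1$, then (10) gives $|\phi_a|\ge p/5$. For small $\delta$ it follows that
$$|y_a|\le2(x_a+1)/p. \tag{13}$$

*Step 2: hidden flips.* Restrict the model to $x\cdot h\ge0$, giving ties half their weight. This does not change averages of even functions. Let $k_a$ be the indicator of $h_a=-1$, and put $q_a=\langle k_a\rangle$ and $S=\sum_ax_ak_a$.

Compare $h$ with $\mathbf 1$. By convexity, the first term of the log-weight drops by at least $cS$. By (13), the second rises by at most $C\delta(S+M)$. Summing over at most $2^M$ states gives, for some $c_1>0$,
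$$\langle e^{c_1S}\rangle\le e^{2M}. \tag{14}$$
In particular, $\langle S\rangle\le CM$, and $S>\delta N$ has probability at most $e^{-cN}$.

Changing $h_a$ from $-1$ to $1$ keeps $x\cdot h\ge0$. We compare the two weights in two ways. Using (12) and (13) on the event $S\le\delta N$ gives
$$q_a\le Ce^{-1.9rx_a}+e^{-cN}. \tag{15}$$
Using $\ell''\le1$ gives
$$q_a\le\Lambda(x_a)\,e^{2x_a|B-\bar B|+C\delta|y_a|}\,\big\langle e^{4x_aS/n_1}\big\rangle. \tag{16}$$

*Step 3: one saturated node pins the lumps.* The nodes with $x_a\ge0.9\|x\|_1/M$ carry at least a tenth of $\|x\|_1$. So one of them has $|y_a|\le C\delta x_a$. For this node, both $q_a$ and $\mathbb E|\tanh f_a-\tau|$ are at most $e^{-0.8\Gamma X}$.

Its two partial derivatives are therefore $r-\langle T_1\rangle$ and $-\langle T_2\rangle$, up to $O(e^{-0.8\Gamma X})$. Since $|\langle T_1\rangle-\tanh B|\le2\langle S\rangle/n_1\le C/X$, we get
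$$|B-\bar B|\le C/X,\qquad |\langle T_2\rangle|\le G/N^3+Ce^{-0.8\Gamma X}. \tag{17}$$

*Step 4: the data term dominates the flips.* If $x_a>2\Gamma X/r$, then (15) gives $q_a\le e^{-3\Gamma X}$. Otherwise (16), (17) and Jensen's inequality applied to (14) give
$$q_a\le C\Lambda(x_a)e^{C\delta|y_a|}.$$

In this second case, bound $|\phi_a|$ from below by replacing $|y_a|$ with $pr|y_a|/4$ in (10). Restrict to the event $\tau s_1\ge r/2$, $|s_2|\ge p/2$. By (13), the denominator there is at most $4e^{2x_a\tau s_1}$. Since $x_a=o(N)$, this event has probability tending to one under the data law tilted by $e^{-2x_a\tau s_1}$. Hence
$$|\phi_a|\ge c\Lambda(x_a)\sinh(c|y_a|).$$
For small $\delta$, the two cases together give
$$\sum_ay_a^2q_a\le C\,y\cdot\phi+N^2e^{-3\Gamma X}. \tag{18}$$

*Step 5: the radial derivative.* We have $(y\cdot h)T_2\le2n_2T_2^2$. By Cauchy–Schwarz,
$$\operatorname{Var}T_2\le\frac4{n_2^2}\Big\langle\Big(\sum_ay_ak_a\Big)^2\Big\rangle\le\frac{4M}{n_2^2}\sum_ay_a^2q_a .$$
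So (17) and (18) give $\langle(y\cdot h)T_2\rangle\le(C/X)\,y\cdot\phi+o(G)$. By (11), $y\cdot\nabla_yL\ge G/2$. Since $\|y\|_2\le N$, this contradicts our assumption. ∎

### D.3 The second singular value

The gain $G$ increases along the flow. By Lemmas 6 and 7, after $t_*$ we have $\dot G\ge cG^2/N^6$ for as long as $\|y\|_1\le\delta N$. Thus $1/G$ decreases at rate at least $c/N^6$. So $\|y\|_1$ reaches $\delta N$ by time $N^Ce^{\Gamma X}$. At that time (12) holds, because its proof used only $L\ge L^*$ and $\|y\|_1\le\delta N$.

Suppose that $\sigma_2\le\delta'\sqrt X$ at that time, where $\delta'$ is much smaller than $\delta^2$. The nonzero singular values of $W$ are those of the matrix with rows $x/\sqrt{n_1}$ and $y/\sqrt{n_2}$. By Cauchy–Schwarz, there are bounded $\alpha_1,\alpha_2$ with $\alpha_1^2+\alpha_2^2\ge1$ and
$$\|\alpha_1x+\alpha_2y\|_1\le\delta'N.$$
By (12), this forces $|\alpha_2|\ge1/2$. Hence $\|y-\rho x\|_1\le2\delta'N$ for some $\rho$ with $c\delta\le|\rho|\le C\delta$. Since $|\partial_{y_a}L|\le2$,
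$$L(x,\rho x)\ge L^*-4\delta'N .$$

Now compare $(x,\rho x)$ with $(x,0)$. As $|\rho|<r/2$, the data term rises by at most
$$M\log2+\|x\|_1\,\mathbb E\big(|s_1+\rho s_2|-|s_1|\big)=o(N).$$
Keeping only $h=\operatorname{sign}x$ shows that $\log Z$ rises by at least
$$n_2\,\ell(\rho\|x\|_1/n_2)-M\log2\ge c\delta^2N .$$
So $L(x,\rho x)\le L^*-c\delta^2N+o(N)$, which is a contradiction. Therefore $\sigma_2$ exceeds $\delta'\sqrt X$ by time $N^Ce^{\Gamma X}=e^{(\Gamma+o(1))X}$. ∎
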